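# When Does a New Corpus Change the Generated Text? A Sharp Threshold for Same-Seed Masked Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that two masked-token predictors, fitted to independent corpora, almost agree on every input. Will they generate the same text from the same seed? We answer this for the lag-count reconstructor of Krishna (2026), on stationary binary text whose correlations have random signs and decay as $\delta^{-\gamma}$ in the lag. The answer changes at $\gamma=1$. For $\gamma\ge1$, vanishing one-step disagreement implies that the texts agree at almost all positions. For $1/2<\gamma<1$ it does not, however weak the correlations are. With chunks of length $L$ and context radius $L/2$, the predictions agree once each corpus has $n\gg L$ chunks, and the laws of the generated texts agree once $n\gg L^2$. The texts themselves agree if and only if $n\gg L^3$. A linear Gaussian diffusion sampler fitted to the same corpora needs only $n\gg L$. The failure also occurs with exact denoisers. We give two laws at vanishing total variation distance whose Gaussian diffusion samplers agree, while their masked samplers differ at a constant fraction of positions under every token-by-token coupling.

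## 1 Introduction and Related Work

Image diffusion models trained on disjoint datasets often turn the same noise into nearly the same picture (Kadkhodaie et al., 2024; Zhang et al., 2024). Wang et al. (2026) explain much of this with a linear Gaussian model, for which they analyze both the denoiser and the complete sampling map. Krishna (2026) introduces a text counterpart, a reconstructor built from token-pair counts, and studies how much a single prediction changes with the corpus. That paper's comparison of the two settings has no text counterpart of the sampling map.

We supply one by running the reconstructor as a masked diffusion sampler. The Gaussian case suggests that small one-step errors should stay small when dependence is weak. But a sampled token cannot change by a small amount. It either stays the same or flips, and a flip perturbs every later prediction. We determine when these perturbations stay under control.

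**Contributions.**

**(1)** We locate a sharp threshold in the decay of correlations (Theorem 1). Above exponent one, the fraction of differing tokens has the order of the square root of the one-step disagreement. At exponent one it still vanishes. Below exponent one it can stay bounded away from zero.

**(2)** Below the threshold, we find the exact corpus size needed for agreement at radius $L/2$. It is cubic in the chunk length. Making *most* tokens agree takes as much data as making *all* tokens agree.

**(3)** We separate masked from Gaussian diffusion when both use exact denoisers (Theorem 2). The effect therefore does not depend on the additive form of the reconstructor.

**Related work.** Error bounds for masked diffusion, such as those of Lavenant and Zanella (2025), compare output laws. Theorem 2 shows that closeness of laws does not imply agreement at a common seed. Chen and Wang (2026) separate masked from Gaussian diffusion in a different quantity, the number of denoiser queries. Empirically, Fang et al. (2026) document non-determinism in diffusion language models. The closest experiment is in *Raster or Random?* (2026), where one flipped token changes 24–25 of 256 tokens under a scattered order and maximal coupling. To our knowledge, neither the threshold nor the cubic corpus size has been identified before.

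Physicists call the divergence of two runs with common noise *damage spreading* (Derrida and Weisbuch, 1987). That $k$ flipped spins perturb a random-sign field in proportion to $\sqrt k$ is familiar from mean-field theory (Derrida, 1987; van Vreeswijk and Sompolinsky, 1998). Theorem 2 makes this mechanism rigorous for exact masked sampling. Its Gaussian half is a simple case of the stability studied by El Alaoui, Montanari and Sellke (2022). The exponent in Theorem 1 has a monotone analogue in long-range first-passage percolation, where non-summable rates give instantaneous spread (Chatterjee and Dey, 2016). Here influences can cancel, so there is no direct comparison with such a growth process. Ruling out cancellation is the main part of our proof.

## 2 Reconstructor and Sampler

Tokens take the values $\pm1$. Corpora A and B each contain $n$ independent chunks of length $L$, one per source, and $L$ is a power of two.

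**Population.** Fix $\gamma>1/2$. Draw independent uniform signs $\xi_1,\xi_2,\ldots$ once and hold them fixed. Chunks come from a stationary sequence $X$ that has the same law as $-X$, with

$$\mathbb E X_0X_\delta=\kappa_\delta:=\beta\,\xi_{|\delta|}|\delta|^{-\gamma},\qquad\delta\ne0.$$

We require, for all $\ell$, $\delta$ and finitely supported $\omega$,

$$\operatorname{Var}\Big(\sum_{j=1}^{\ell}X_jX_{j+\delta}\Big)\le C\ell,\qquad \mathbb E\Big(\sum_j\omega_jX_j\Big)^4\le C\|\omega\|_2^4.\tag{1}$$

For small $\beta>0$, the sign of a suitable Gaussian sequence has these properties (Appendix A). The covariance $\Sigma$ of a chunk satisfies $\|\Sigma-I\|=O(\beta)$ uniformly in $L$, on both sides of the threshold.

**Reconstruction from lag counts.** Let $N_\delta(x,x')$ count within-chunk pairs with context $x$ and target $x'$ at offset $\delta$, and let $N_\delta(x)$ be the row total. With the uniform unigram $p$, fixed smoothing $\alpha>0$ and radius $R\le L/2$, put

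$$\widehat P_\delta(x'\mid x)=\frac{N_\delta(x,x')+\alpha/2}{N_\delta(x)+\alpha},\qquad \widehat f_i(z)=p+\sum_{\substack{0<|i-j|\le R\\ z_j\ne0}}\{\widehat P_{i-j}(\cdot\mid z_j)-p\}.$$

Here $z\in\{0,\pm1\}^L$, and zero marks a hidden position. This is Krishna's rule with unit weights.

Unit weights are nearly optimal in this population. Let $S$ be the set of visible neighbors and $\kappa_S$ their correlations with the target. With infinite data, the rule lowers the squared error for $X_i$ by $2\|\kappa_S\|^2-\kappa_S^\top\Sigma_S\kappa_S$. This is a fraction $1-O(\beta)$ of the best linear gain, $\kappa_S^\top\Sigma_S^{-1}\kappa_S$.

The output is determined by the scalar score

$$g_i(z)=\sum_{\substack{0<|i-j|\le R\\ z_j\ne0}}\mu_{i-j}(z_j),\qquad\mu_\delta(x)=\widehat P_\delta(1\mid x)-\widehat P_\delta(-1\mid x).$$

As in Krishna (2026), $\mathfrak D_{n,q}$ is the expected average of $\|\widehat f^A_i-\widehat f^B_i\|_2^2=\frac12(g_i^A-g_i^B)^2$ over the hidden positions of a fresh chunk, masked at a fixed rate $q\in(0,1)$.

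**Generation with a shared seed.** We unmask one token at a time in uniformly random order, as in the continuous-time masked diffusion sampler (Sahoo et al., 2024). The seed gives position $i$ a time $T_i$, uniform on $(0,1)$, and a threshold $U_i$, uniform on $(-1,1)$. These are all independent.

Since affine scores need not define probabilities, let $\psi$ clip to $[-\tau,\tau]$ for a fixed $\tau\in[3/4,1)$. Run A starts from $Z^A(0)=0$. At time $T_i$ it writes $+1$ at position $i$ if

$$U_i\le\psi\big(g^A_i(Z^A(T_i-))\big),$$

and $-1$ otherwise. Run B does the same with $g^B$, $Z^B$ and the same seed. For two tokens, this is also the coupling given by shared Gumbel noise.

A *mismatch* is a position where the runs have written different tokens. Our target is

$$\mathfrak H=\frac1L\,\mathbb E\,\#\{i:Z_i^A(1)\ne Z_i^B(1)\},$$

averaged over the corpora and the seed. We write $\mathfrak T$ for the expected total variation distance between the laws of the two complete texts, given the corpora.

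## 3 Disagreement Laws for Generated Text

### 3.1 The threshold at exponent one

Put $\varepsilon=R/\sqrt{nL}$. Constants may depend on the population and on $\alpha,\tau,q$, but not on $n,L,R$.

**Theorem 1 (Same-seed reproducibility).** *Fix $\gamma>1/2$. For almost every sign sequence, every sufficiently small $\beta>0$ and every population as above, the following hold along any sequence $(n,L,R)$ with $R\to\infty$ and $\varepsilon\to0$.*

*(a) $\mathfrak D_{n,q}\asymp\varepsilon^2$, $\ \mathfrak T\le C\sqrt L\,\varepsilon$, and $\mathfrak H\le CL\varepsilon$.*

*(b) If $\gamma>1$, then $\mathfrak H\asymp\sqrt{\mathfrak D_{n,q}}$. If $\gamma=1$, then $\mathfrak H\to0$.*

*(c) If $\gamma<1$ and $R\ge(nL)^{1/(4\gamma)}$, then $\liminf\mathfrak H>0$.*

*(d) If $\gamma<1$ and $R=L/2$, then*

$$\mathfrak H\to0\iff L^2\,\mathfrak D_{n,q}\to0\iff n/L^3\to\infty.$$

Appendices A–C give the proof. The bound $CL\varepsilon$ in (a) is a union bound on the probability of even one mismatch. Part (d) says that this crude bound gives the exact condition.

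Part (c) shows that the failure does not require an oversized window. The squared correlations discarded by the reconstructor sum to order $R^{1-2\gamma}$. This balances $\mathfrak D_{n,q}$ at $R\asymp(nL)^{1/(2\gamma+1)}$, which exceeds the radius in (c).

### 3.2 Three corpus sizes

The linear Gaussian sampler of Wang et al. (2026) maps a standard normal seed $G$ to $\widehat m+\widehat\Sigma^{1/2}G$, using the empirical mean and covariance. On our corpora, its expected squared disagreement per coordinate is $O(L/n)$ for every $\gamma>1/2$ (Appendix B). Table 1 collects the comparisons.

**Table 1.** Corpus sizes that suffice for agreement when $R=L/2$. The cubic condition is also necessary.

| Quantity compared | $\gamma\ge1$ | $1/2<\gamma<1$ |
|---|---|---|
| One-step predictions | $n\gg L$ | $n\gg L$ |
| Linear Gaussian samples, same seed | $n\gg L$ | $n\gg L$ |
| Laws of the masked samples | $n\gg L^2$ | $n\gg L^2$ |
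| Masked samples, same seed | $n\gg L$ | $n\gg L^3$ |

### 3.3 Where does the amplification come from?

The following heuristic guides the proof. A mismatch shifts each score in an adjacent block of length $r$ by about $r^{-\gamma}$. That block should therefore acquire its own mismatch after time about $r^{\gamma-1}$. Mismatches pass in this way from blocks of length $2r$ to blocks of length $r$. The waiting times are summable over powers of two exactly when $\gamma<1$, and then blocks of constant length are reached from arbitrarily large scales.

Other mismatches could cancel the shift. The proof shows that at the time scale $r$ matters, a typical block has fewer than $r^{1/5}$ mismatches nearby. For almost every sign sequence, no configuration this sparse can cancel across the block. Distant mismatches are controlled in operator norm.

## 4 Comparison with Exact Denoisers

The reconstructor's outputs need not be the conditionals of any joint law. We now use denoisers that are. Let $Q$ be a symmetric $L\times L$ matrix with zero diagonal and independent $N(0,\beta^2/L)$ entries above it. Consider the Sherrington–Kirkpatrick laws

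$$P_\theta(x)\propto\exp\Big(\tfrac12x^\top Qx+\theta\sum_ix_i\Big),\qquad x\in\{\pm1\}^L.$$

Models A and B share $Q$ and differ only in the token bias $\theta$. Each uses its exact conditional probabilities, so it samples its own law exactly.

A *token-by-token coupling* chooses a common hidden position uniformly at each step. Given that position and the joint past, it draws the two tokens from any coupling of the two conditional laws.

**Theorem 2 (Separation from Gaussian diffusion).** *Fix $0<\beta\le10^{-4}$. Let $L\to\infty$ with $|\theta_A|+|\theta_B|=o(L^{-1/2})$ and $L|\theta_A-\theta_B|\to\infty$. On an event for $Q$ whose probability tends to one:*

*(a) The total variation distance between $P_{\theta_A}$ and $P_{\theta_B}$ tends to zero.*

*(b) Their exact Gaussian diffusion samplers, driven by the same Brownian motion, differ at an expected fraction $o(1)$ of positions.*

*(c) Under every token-by-token coupling, their exact masked samplers differ at an expected fraction at least $c\beta^2$ of positions, where $c>0$ is absolute.*

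Appendix D defines the Gaussian sampler and gives the proof. The token average of $n$ chunks from $P_0$ has standard deviation of order $(nL)^{-1/2}$. The assumed biases thus have the size of corpus-sampling errors when $1\ll n\ll L$.

## 5 Discussion and Limitations

One-step disagreement does not by itself determine the reproducibility of generated text. Two populations can have the same order of $\mathfrak D_{n,q}$, both with covariance close to the identity, and require corpora whose sizes differ by a factor of $L^2$.

**Further applications.** Same-seed agreement is used as evidence that image models generalize. Theorem 2 shows that its absence in a masked model is compatible with learning the law in total variation. The threshold may also lie in a relevant range. Cagnetta et al. (2026) estimate correlation exponents of $0.88\pm0.06$ for TinyStories and $0.94\pm0.16$ for WikiText, two of the corpora used by Krishna. These are fits over finite ranges, and they do not verify our sign assumption.

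**Limitations.** Theorem 1 covers two tokens, unit weights and weak correlations with random signs. Its lower bounds are asymptotic, and we have not estimated their constants. Both theorems use uniformly random order and one token per step. We prove nothing about confidence-based orders, parallel decoding or trained networks.

## AI Use Statement

This paper, including its proofs, was written by an AI system. It reports no new experiments.

# Appendix

Positive constants $c,C$ may change between lines. Estimates are asserted far enough along the sequence. We set $\kappa_0=0$, and matrix norms without a subscript are operator norms.

## A Signs, Populations and Count Tables

**Two properties of random signs.** Part (i) below is a Salem–Zygmund (1954) estimate. Part (ii) excludes cancellation for all sparse configurations at once, so it applies to configurations that depend on the signs.

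**Lemma 1.** *For almost every $\xi$ there are $C,r_0$ with the following properties.*

*(i) For all $1\le k\le k'$ and real $\theta$,*

$$\Big|\sum_{k\le\delta\le k'}\xi_\delta\delta^{-\gamma}e^{\mathrm i\delta\theta}\Big|\le Ck^{1/2-\gamma}\sqrt{\log2k}.$$

*(ii) Let $I$ be an interval of $r\ge r_0$ integers, and let $2r\le\rho\le r^2$. Suppose that $v\in\{0,\pm1\}^{\mathbb Z}$ vanishes on $I$, is nonzero somewhere within distance $r$ of $I$, and has at most $r^{1/5}$ nonzero entries within distance $\rho$ of $I$. Then at least $r/3$ positions $i\in I$ satisfy*

$$\Big|\sum_{|i-j|\le\rho}\kappa_{i-j}v_j\Big|\ge\beta(2r)^{-\gamma}.$$

*Proof.* (i) First take $2^m\le k\le k'\le2^{m+1}$, with $\theta$ on a grid of mesh $4^{-m}$. There are $O(16^m)$ choices. By Hoeffding's inequality, each sum exceeds $C2^{m(1/2-\gamma)}\sqrt{m+1}$ with probability at most $4e^{-cC^2m}$. For large $C$, Borel–Cantelli applies. The derivative in $\theta$ is $O(2^{m(2-\gamma)})$, so the bound extends off the grid. Summing over dyadic ranges gives (i), because $\gamma>1/2$.

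(ii) By translation take $I=\{1,\ldots,r\}$. Fix $\rho$ and $v$, put $m=r^{1/5}$, and choose $j_0$ within distance $r$ of $I$ with $v_{j_0}\ne0$. For all but $m$ positions $i\in I$ we have $v_{2i-j_0}=0$. For such $i$, the sign $\xi_{|i-j_0|}$ occurs in exactly one term of the sum, and that term has magnitude at least $\beta(2r)^{-\gamma}$. Given the other signs, at least one of its two values gives the required inequality.

The number of successful positions therefore has mean at least $(r-m)/2$. It depends on at most $rm$ signs, and each changes it by at most $2m$. McDiarmid's inequality bounds the probability that it is below $r/3$ by $\exp(-cr/m^3)=\exp(-cr^{2/5})$. There are $\exp(O(r^{1/5}\log r))$ choices of $\lfloor\rho\rfloor$ and the relevant entries of $v$. A union bound and Borel–Cantelli finish the proof. ∎

By (i), we may take $\beta$ so small that convolution with every truncation $\kappa_\delta\mathbf 1\{|\delta|\le k\}$ has norm at most $1/4$. In particular, $|\kappa_\delta|\le1/4$ and $\Sigma\succeq\frac34I$.

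**Existence of the population.** We have $\sin(\pi\kappa_\delta/2)=\pi\kappa_\delta/2+O(|\kappa_\delta|^3)$, and $\sum|\kappa_\delta|^3=O(\beta^3)$. For small $\beta$, there is thus a stationary standard Gaussian sequence $G$ with correlations $\sin(\pi\kappa_\delta/2)$ and covariance between $\frac12I$ and $\frac32I$. By the arcsine identity, $X_j=\operatorname{sgn}G_j$ has correlations $\kappa_\delta$.

Write $G$ as the sum of a Gaussian sequence $G'$, with covariance at most $I$, and independent white noise of variance $1/2$. Given $G'$, the $X_j$ are independent with means $\phi(G'_j)$, where $\phi$ is odd, bounded and Lipschitz. The first sum in (1) has conditional variance at most $3\ell$. Its conditional mean has variance $O(\ell)$ by the Gaussian Poincaré inequality. For the second bound, apply Hoeffding's inequality conditionally, and Gaussian concentration to the $C\|\omega\|_2$-Lipschitz conditional mean.

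**Errors in the conditional rows.** Put $\eta_\delta=\max_{x=\pm1}|\mu_\delta(x)-x\kappa_\delta|$ for $0<|\delta|\le R$, and $\eta_\delta=0$ otherwise.

**Lemma 2.** *We have $\mathbb E\eta_\delta^2\le C/(nL)$. Moreover, for all deterministic weights $W(\delta,x)\ge0$ with total $W$, and all real $y$,*

$$\Pr\Big\{\Big|\sum_{\delta,x}W(\delta,x)\mu_\delta(x)-y\Big|\ge\frac{cW}{\sqrt{nL}}\Big\}\ge c.$$

*Proof.* There are $M=n(L-|\delta|)\ge nL/2$ pairs at offset $\delta$. Let $u_\delta$, $u'_\delta$ and $\widehat\kappa_\delta$ be the averages of their targets, contexts and products. Then

$$\mu_\delta(x)\,(1+xu'_\delta+2\alpha/M)=u_\delta+x\widehat\kappa_\delta.$$

Since $|\mu_\delta|\le1$, we get $\eta_\delta\le|u_\delta|+|u'_\delta|+|\widehat\kappa_\delta-\kappa_\delta|+2\alpha/M$. Now (1) gives the first claim. The same identity yields

$$\mu_\delta(x)=x\widehat\kappa_\delta+(u_\delta-\kappa_\delta u'_\delta)+O(\eta_\delta|u'_\delta|+1/M).$$

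Normalize $W=1$. The weighted sum equals $V+Y$ plus a remainder of expected absolute value $O(1/(nL))$. Here $V$ collects the terms $x\widehat\kappa_\delta$, and $Y$ is the average over chunks of a linear form $\sum_j\omega_jX_j$. Since $\sum_j\omega_j\ge3/4$, we have $\|\omega\|_2^2\ge c/L$. Also $\mathbb EY^2\ge\frac34\|\omega\|_2^2/n$ and $\mathbb EY^4\le C\|\omega\|_2^4/n^2$. Paley–Zygmund gives $\Pr\{|Y|\ge c/\sqrt{nL}\}\ge c$.

Negating the corpus preserves its law and sends $(V,Y)$ to $(V,-Y)$. At least one of $|V\pm Y-y|$ is at least $|Y|$. The bound therefore passes to $|V+Y-y|$ with half the probability. The remainder is negligible because $nL\to\infty$. ∎

**One-step disagreement.** Let $\eta=\sum_\delta(\eta^A_\delta+\eta^B_\delta)$. Then

$$\mathbb E\eta^2\le C\varepsilon^2,\qquad|g_i^A(z)-g_i^B(z)|\le\eta\quad\text{for all }i,z.\tag{2}$$

Hence $\mathfrak D_{n,q}\le C\varepsilon^2$. If $i$ has $k$ visible neighbors, Lemma 2 applied to B given A shows that $\mathbb E(g_i^A-g_i^B)^2\ge ck^2/(nL)$. Every position has at least $R$ neighbors, so averaging over masks gives $\mathfrak D_{n,q}\ge cq(1-q)^2\varepsilon^2$.

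## B Mismatch Intensity and Upper Bounds

Let $J$ be the $L\times L$ matrix with entries $\kappa_{i-j}\mathbf 1\{|i-j|\le R\}$. Split it as $J_{\le k}+J_{>k}$ according to $|i-j|$. By Lemma 1,

$$\|J\|\le\tfrac14,\qquad\|J_{>k}\|\le Ck^{1/2-\gamma}\sqrt{\log2k}\quad(k\ge1).\tag{3}$$

Define

$$v(s)=\tfrac12\{Z^A(s)-Z^B(s)\},\qquad\Delta_i(s)=g_i^A(Z^A(s))-g_i^B(Z^B(s)),$$

and $e_i(s)=\sum_{j:T_j\le s}(\eta^A_{i-j}+\eta^B_{i-j})$. The number of mismatches is $\|v\|_1=\|v\|_2^2$. Both this number and $e_i$ are nondecreasing in time, and

$$|g_i^A(Z^A)-(JZ^A)_i|\le e_i,\qquad|\Delta_i-2(Jv)_i|\le e_i,\qquad\mathbb Ee_i(s)\le C\varepsilon s.\tag{4}$$

Use the filtration generated by the corpora and the pairs $(T_j,U_j)$ with $T_j\le s$. Independent auxiliary choices are included at time zero. A mismatch appears at position $i$ with intensity

$$\lambda_i(s)=\frac{\mathbf 1\{T_i>s\}}{2(1-s)}\,\big|\psi(g_i^A(Z^A(s)))-\psi(g_i^B(Z^B(s)))\big|\le\frac{|\Delta_i(s)|}{2(1-s)}.\tag{5}$$

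For any random $v\in\{0,\pm1\}^L$ with $h=\mathbb E\|v\|_1/L$, the triangle and Cauchy–Schwarz inequalities give

$$\frac1L\mathbb E\|Jv\|_1\le h\sum_{|\delta|\le k}|\kappa_\delta|+\|J_{>k}\|\sqrt h.\tag{6}$$

**Bounds for every exponent.** Until the first mismatch, each step fails with probability at most $\eta/2$, by (2). Thus $\mathfrak H\le CL\varepsilon$.

Given the corpora and the order, the chain rule bounds the relative entropy between the two output laws by $CL\eta^2$, since all token probabilities are at least $(1-\tau)/2$. Pinsker's inequality and averaging give $\mathfrak T\le C\sqrt L\varepsilon$. This completes Theorem 1(a).

**Summable correlations.** Let $\gamma>1$. Given the corpora and the times $T_j$, the mismatch probabilities $\pi_i$ satisfy

$$\pi_i\le\eta/2+\sum_{j:T_j<T_i}|\kappa_{i-j}|\,\pi_j.$$

We iterate along paths of decreasing times, as in Nguyen and Onak (2008). A given path with $k$ edges is decreasing with probability at most $1/(k+1)!$. Hence $\mathfrak H\le\exp(\sum_\delta|\kappa_\delta|)\,\mathbb E\eta\le C\varepsilon$.

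**The critical exponent.** Let $\gamma=1$ and $y(s)=\varepsilon+\mathbb E\|v(s)\|_1/L$, so that $y\le2$. Using (3)–(6) with $k=\lceil1/y\rceil$ gives

$$y'\le\frac{Cy\log(8/y)}{1-s}.$$

Therefore $\log(8/y(s))\ge(1-s)^C\log(8/\varepsilon)$, and $y(s)\to0$ for each fixed $s<1$. Since $\mathfrak H\le y(s)+1-s$, we obtain $\mathfrak H\to0$.

**The linear Gaussian sampler.** Use eigenvectors of $\widehat\Sigma$ on the left and of $\Sigma$ on the right. Each entry of $\widehat\Sigma-\Sigma$ is then the corresponding entry of $\widehat\Sigma^{1/2}-\Sigma^{1/2}$, multiplied by the sum of the square roots of two eigenvalues. Thus

$$\|\widehat\Sigma^{1/2}-\Sigma^{1/2}\|_F^2\le\tfrac43\|\widehat\Sigma-\Sigma\|_F^2.$$

Every entry of $\widehat m$ and of $\widehat\Sigma-\Sigma$ has mean square $O(1/n)$. The expected squared disagreement per coordinate is therefore $O(L/n)$.

## C Lower Bounds

### C.1 How corpus error creates mismatches

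Call $i$ *open* at time $s$ if $T_i>s$ and $|g_i^A(Z^A(s))|\le1/2$. The set $O(s)$ of open positions depends only on run A. Since $\tau\ge3/4$,

$$\lambda_i(s)\ge\tfrac12\min\{|\Delta_i(s)|,\tfrac14\}\qquad(i\in O(s)).\tag{7}$$

A position that is not open has $T_i\le s$, or $|(JZ^A)_i|>1/4$, or $e_i>1/4$. By (3), (4) and Markov's inequality,

$$\mathbb E\,\#\{i\notin O(s)\}\le CsL.\tag{8}$$

For a set $I$, let $\mathcal M_I(t)$ be the event that it contains a mismatch at time $t$, and put $\Lambda_I(t)=\int_0^t\sum_{i\in I}\lambda_i\,ds$. When stopped at the first mismatch in $I$, this integral has expectation $\Pr\mathcal M_I(t)$. So for any stopping time $t<1$ and any $x>0$,

$$\Pr\{\mathcal M_I(t)^c,\ \Lambda_I(t)\ge x\}\le\Pr\mathcal M_I(t)/x.\tag{9}$$

Let $d_i=g_i^A(Z^A)-g_i^B(Z^A)$ be the score difference on a common input. Then $|d_i|\le\eta$ and

$$|\Delta_i-d_i-2(Jv)_i|\le w_i:=2\sum_j\eta^B_{i-j}|v_j|.\tag{10}$$

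**Lemma 3.** *There are $t_*,c>0$ such that the following holds when $t\le t_*$ and $Rt\ge1/t_*$. Let $I'$ be a random set of $\ell$ positions, independent of the corpora and seed, with $\Pr\{i\in I'\}\le2\ell/L$ for all $i$. Then*

$$\Gamma=\int_0^t\sum_{i\in I'\cap O(s)}d_i(s)\,ds\quad\text{satisfies}\quad\Pr\{|\Gamma|\ge c\ell\varepsilon t^2,\ \eta\le\tfrac18\}\ge c.$$

*Proof.* By Chebyshev's inequality, a position has fewer than $Rs/2$ revealed neighbors at time $s$ with probability at most $4/(Rs)$. Combine this with (8) and take $t_*$ small. With probability at least $1/2$, on average over $s\in[t/2,t]$, at least $\ell/2$ positions of $I'$ are then open and have at least $Rt/4$ revealed neighbors.

This event is determined by $I'$, corpus A and the seed, so condition on them. Then $\Gamma=y-\sum W(\delta,x)\mu^B_\delta(x)$, with a fixed $y$ and fixed nonnegative weights. On the event, the total weight is at least $\ell Rt^2/16$. Apply Lemma 2, and note that $\Pr\{\eta>1/8\}\to0$ by (2). ∎

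**Completion of Theorem 1(b).** Let $\gamma>1$, and apply Lemma 3 to all positions with $t=t_*$. On its event, (7) and (10) bound the total integrated intensity below by $\frac12|\Gamma|-C\|v(1)\|_1$. Taking expectations gives $L\mathfrak H\ge cL\varepsilon-CL\mathfrak H$. Hence $\mathfrak H\ge c\varepsilon$.

### C.2 Passing from one scale to the next

From now on $1/2<\gamma<1$. Set

$$b=\tfrac1{40}\min\{1-\gamma,\gamma-\tfrac12\},\qquad a=(1-\gamma)b,\qquad t_r=r^{\gamma-1+a}.$$

Note that $t_r$ decreases in $r$. Enlarge $r_0$ so that $t_{r_0}\le1/4$ and $r_0\ge2^{10}$.

Given a deterministic $s_0\in[0,1/4]$, let $\sigma$ be the minimum of $s_0$ and the time of the first mismatch. Call a power of two $r$ *admissible* if

$$r_0\le r\le R/2,\qquad\varepsilon(s_0+t_r)\le2r^{-\gamma-a/2}.\tag{11}$$

The function $r^{\gamma+a/2}t_r$ increases. So if $r$ is admissible, every power of two between $r_0$ and $r$ is admissible too. Constants in this subsection do not depend on $s_0$.

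A *block* is a dyadic interval of $\{1,\ldots,L\}$. At scale $r$, let $I$ be an independent uniformly chosen block of length $r$, and put $\rho=\min\{R,r^{11/10}\}$. Let $m_I$ count the mismatches within distance $\rho$ of $I$ at time $\sigma+t_r$.

**Lemma 4 (Sparsity).** *If $r$ is admissible and $0\le t\le t_r$, then*

$$\frac1L\mathbb E\|v(\sigma+t)\|_1\le Cr^{-1+2b},\qquad\mathbb Em_I\le Cr^{1/10+2b},$$

$$\frac1r\,\mathbb E\sum_{i\in I}|(J_{>\rho}v(\sigma+t))_i|\le Cr^{-\gamma-b}.$$

*Proof.* Put $h(t)=\mathbb E\|v(\sigma+t)\|_1/L$, so that $h(0)\le1/L$. Take $k=r^{1-b}$, for which $k^{1-\gamma}t_r=1$. We have $\sigma+t\le1/2$ and $e_i(\sigma+t)\le e_i(s_0+t_r)$. Optional stopping, (3)–(6) and (11) give

$$h'\le Ck^{1-\gamma}h+Ck^{1/2-\gamma}\sqrt{h\log r}+Cr^{-\gamma}\le Ck^{1-\gamma}\Big(h+\frac{\log r}k\Big).$$

Gronwall's inequality yields $h(t)\le C(1/L+k^{-1}\log r)\le Cr^{-1+2b}$.

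Each mismatch is within distance $\rho$ of $O(\rho/r)$ blocks, so $\mathbb Em_I\le C\rho\,h(t_r)$. The last quantity in the lemma is zero if $\rho=R$. Otherwise it is at most

$$\|J_{>\rho}\|\sqrt{h(t)}\le Cr^{-\gamma+b-(\gamma-1/2)/10}\sqrt{\log r}\le Cr^{-\gamma-b}.\qquad∎$$

Some positions are already unusable at time $\sigma$. Let $S$ be the number of positions revealed by then, and put

$$F=\{i:T_i\le\sigma\text{ or }|(JZ^A(\sigma))_i|>\tfrac14\}.$$

By (3), $|F|\le2S$. Call a position *regular* if every block containing it has at most a twelfth of its positions in $F$. The maximal blocks violating this density bound are disjoint, so

$$\#\{\text{irregular positions}\}\le12|F|\le24S.\tag{12}$$

Let $p_r$ be the expected fraction of positions that are regular and whose block of length $r$ contains a mismatch at time $\sigma+t_r$.

**Lemma 5 (Descent).** *If $r$ is admissible, then $p_r\ge p_{2r}-Cr^{-a/2}$.*

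*Proof.* We have $p_{2r}-p_r\le\Pr\mathcal B$, where $\mathcal B$ is the event that:

- $|I\cap F|\le r/12$;
- the dyadic sibling of $I$ contains a mismatch at time $\sigma+t_{2r}$;
- $I$ contains no mismatch at time $\sigma+t_r$.

The window between these two times has length $ct_r$. Put $\nu=\beta(2r)^{-\gamma}\le1/4$. Call $i$ *exceptional* at a time $s$ in the window if any of the following holds:

$$\sigma<T_i\le s,\qquad|(J(Z^A(s)-Z^A(\sigma)))_i|>\tfrac18,\qquad e_i(s)>\tfrac\nu2,\qquad|(J_{>\rho}v(s))_i|>\tfrac\nu4.$$

Fix $s-\sigma$. Positions are revealed at rate at most two, so by (3) the first two conditions each affect an expected fraction $O(t_r)$ of $I$. The third affects $O(r^{-a/2})$, by (4) and (11). The fourth affects $O(r^{-b})$, by Lemma 4. All four fractions are $O(r^{-a/2})$.

Apply Markov's inequality to these bounds and to $m_I$. Outside an event of probability $Cr^{-a/2}$, we have $m_I\le r^{1/5}$, and the number of exceptional positions in $I$ averages at most $r/8$ over the window.

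Suppose that these two bounds and $\mathcal B$ hold. Mismatches are permanent, so Lemma 1(ii) applies at every time in the window. It gives at least $r/3$ positions of $I$ with $|(J_{\le\rho}v)_i|\ge\nu$. On average, at least $r/3-r/12-r/8=r/8$ of these are neither in $F$ nor exceptional. Each such position is hidden, and by (4),

$$|g_i^A(Z^A)|\le\tfrac14+\tfrac18+\tfrac\nu2\le\tfrac12,\qquad|\Delta_i|\ge2\nu-\tfrac\nu2-\tfrac\nu2=\nu.$$

Now (7) gives $\Lambda_I(\sigma+t_r)\ge c\nu rt_r\ge cr^a$, although $I$ contains no mismatch. By (9), this has probability at most $Cr^{-a}$. ∎

### C.3 Starting the descent

Let $r_*$ be the largest power of two with $\varepsilon t_r\le r^{-\gamma-a/2}$. Then $r_*\to\infty$ and

$$\varepsilon\asymp r_*^{\,1-2\gamma-3a/2}.\tag{13}$$

In each of two cases, we find an admissible $r\to\infty$ with $p_r$ bounded below.

**Case 1: $r_*\le R/2$.** Take $s_0=0$, so that $\sigma=0$ and every position is regular. Put $r=r_*$ and $t=t_r$, and let $I'$ be the middle half of $I$. Since $t\to0$ and $Rt\to\infty$, Lemma 3 applies. With probability at least $c$,

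$$|\Gamma|\ge cr\varepsilon t^2\ge cr^{a/2},\qquad\eta\le\tfrac18.$$

We must show that mismatches outside $I$ do not cancel this signal. Put $\chi=J_{>r/4}v$. While $I$ has no mismatch, $Jv=\chi$ on $I'$. Using (10), $|d_i|\le1/8$ and $2|\chi_i|-\frac18\le8\chi_i^2$, we get

$$\min\{|\Delta_i|,\tfrac14\}\ge|d_i+2\chi_i|-8\chi_i^2-w_i\qquad(i\in I').$$

On $\mathcal M_I(t)^c\cap\{\eta\le1/8\}$, inequality (7) therefore gives $2\Lambda_I(t)\ge|\Gamma|-\int_0^t\mathcal E(s)\,ds$, where

$$\mathcal E=8\sum_{I'}\chi_i^2+2\sum_{I'\setminus O}|\chi_i|+2\Big|\sum_{I'}\chi_i\Big|+\sum_{I'}w_i.$$

We bound the expectations of the four terms, each divided by $r$.

1. By (3) and Lemma 4, the first is at most $Cr^{-2\gamma+4b}$.
2. By Cauchy–Schwarz, the previous bound and (8), the second is at most $Cr^{-\gamma+2b}\sqrt t$.
3. In the third, lags above $\rho$ contribute at most $Cr^{-\gamma-b}$, by Lemma 4. For the other lags, each of at most $m_I$ mismatches contributes a sum of $\kappa_\delta$ over at most two intervals with $|\delta|>r/4$. By Lemma 1(i) at $\theta=0$ and Lemma 4, these contribute at most $Cr^{-\gamma-2/5+2b}\sqrt{\log r}$.
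4. The fourth is at most $2\mathbb E[\eta\|v\|_1/L]$. By Cauchy–Schwarz, $\|v\|_1\le L$, Lemma 4 and (13), this is at most $C\varepsilon r^{-1/2+b}\le Cr^{1/2-2\gamma+b}$.

By the choice of $b$, all four bounds are $O(r^{-\gamma-b})$. Hence

$$\mathbb E\int_0^t\mathcal E\,ds\le Crt\,r^{-\gamma-b}=Cr^{a-b}\to0.$$

With probability at least $c$, either $\mathcal M_I(t)$ occurs or $\Lambda_I(t)\ge1$. By (9), $p_r=\Pr\mathcal M_I(t)\ge c/2$.

**Case 2: $r_*>R/2$, with $R=L/2$ and $L\varepsilon\ge\zeta$ for a fixed $\zeta>0$.** Take

$$s_0=\min\{t_*,\ \tfrac1{400},\ (L\varepsilon)^{-1/2}\},\qquad r=L/4.$$

Since $r\le r_*$, we have $\varepsilon t_r\le r^{-\gamma-a/2}$ and $\varepsilon s_0\le\sqrt{\varepsilon/r}\le r^{-\gamma-3a/4}$. Thus $r$ is admissible. Also $Rs_0\to\infty$, and $L\varepsilon s_0^2\ge c_\zeta>0$.

Before the first mismatch, $\Delta=d$. Apply Lemma 3 to all positions with $t=s_0$. By (7), with probability at least $c$, either a mismatch occurs by time $s_0$ or the total integrated intensity reaches $cL\varepsilon s_0^2$. By (9), a mismatch occurs by time $s_0$ with probability at least $c_\zeta$.

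With probability tending to one, at most $2s_0L\le L/200$ positions are revealed by time $s_0$. By (12), fewer than $L/8$ positions are then irregular. So the block of length $L/4$ containing the first mismatch has at least $L/8$ regular positions. This proves $p_{L/4}\ge c_\zeta$.

**Completion of Theorem 1(c) and (d).** In either case, $p_r\ge c_0$ for a constant $c_0>0$. The losses in Lemma 5 are summable over powers of two. We can therefore fix a power of two $r_1\ge r_0$, independent of $n,L,R$, such that $p_{r_1}\ge c_0/2$. Every block counted by $p_{r_1}$ contains a mismatch, so

$$\mathfrak H\ge p_{r_1}/r_1\ge c_0/(2r_1).$$

Under the hypothesis of (c), $\varepsilon\ge R^{1-2\gamma}$. Then (13) gives $r_*=o(R)$, and Case 1 applies.

For (d), we have $L^2\varepsilon^2=L^3/(4n)$. If this tends to zero, part (a) gives $\mathfrak H\to0$. Otherwise $L\varepsilon$ is bounded below on a subsequence. One of the two cases applies on a further subsequence, so $\mathfrak H\not\to0$. ∎

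## D Proof for Exact Denoisers

**The event for $Q$.** With probability tending to one, $\|Q\|\le3\beta$. We also claim that for an absolute $h_0>0$, every $v\in\{0,\pm1\}^L$ with $k$ nonzero entries, $1\le k\le h_0L$, satisfies

$$|(Qv)_i|\ge\tfrac\beta{10}\sqrt{k/L}\quad\text{for at least }3L/4\text{ positions }i.\tag{14}$$

For fixed $v$, the coordinates of $Qv$ outside its support are independent $N(0,\beta^2k/L)$ variables. Each satisfies the inequality with probability above $0.9$. For $h_0\le0.1$, Hoeffding's inequality bounds the failure probability by $e^{-cL}$, with $c$ absolute. For small enough $h_0$ there are at most $e^{cL/2}$ such vectors, which proves the claim. We work on both events.

**Response to a field.** For a set $H$ of positions, let $m(y)$ be the mean of the law proportional to $\exp(\frac12x^\top Q_{HH}x+y^\top x)$ on $\{\pm1\}^H$. Its Jacobian is the covariance of that law.

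We use the decomposition of Bauerschmidt and Bodineau (2019). Replacing $Q_{HH}$ by $\widetilde Q=Q_{HH}+6\beta I$ leaves the law unchanged, and $3\beta I\preceq\widetilde Q\preceq9\beta I$. By the Gaussian moment generating function, the law is a mixture of product measures with means $\tanh(y_i+\varphi_i)$. The mixing density is proportional to

$$\exp(-\tfrac12\varphi^\top\widetilde Q^{-1}\varphi)\prod_i\cosh(y_i+\varphi_i).$$

Its negative logarithm has Hessian at least $(1/(9\beta)-1)I\succeq I/(18\beta)$. The Brascamp–Lieb inequality then gives $\operatorname{Var}f(\varphi)\le18\beta\,\mathbb E\|\nabla f\|_2^2$ for smooth $f$.

The covariance is thus a diagonal matrix plus a matrix between $0$ and $18\beta I$. Its diagonal entries are $1-m_i^2$, so

$$\|\nabla m-\operatorname{diag}(1-m_i^2)\|\le18\beta.\tag{15}$$

In particular, $m$ is $2$-Lipschitz. Since $m(0)=0$, we have $\|m(y)\|_2\le12\beta\sqrt L$ on the ball $\|y\|_2\le6\beta\sqrt L$. For $y,y'$ in this ball, integrating (15) along the segment and using Cauchy–Schwarz gives

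$$\|m(y)-m(y')\|_1\ge\|y-y'\|_1-30\beta\sqrt L\,\|y-y'\|_2.\tag{16}$$

**Closeness of the laws.** Put $\vartheta=\theta_A-\theta_B$. By (15), $\sum_ix_i$ has variance at most $2L$ under every $P_\theta$. The relative entropy between the two laws is therefore at most $L\vartheta^2\to0$. Pinsker's inequality gives (a).

**Gaussian diffusion.** Take $H=\{1,\ldots,L\}$. In its stochastic localization form, the exact sampler solves

$$dY_t=m(Y_t+\theta\mathbf 1)\,dt+dW_t,\qquad Y_0=0.$$

The solution has the law of $tX+W'_t$, where $X\sim P_\theta$ and $W'$ is an independent Brownian motion (El Alaoui and Montanari, 2022). The output is $X=\lim Y_t/t$.

With common $W$, Gronwall's inequality gives $\|Y^A_t-Y^B_t\|_2\le e^{2t}\sqrt L|\vartheta|$. Hence

$$\big(\mathbb E\|X^A-X^B\|_2^2/L\big)^{1/2}\le2t^{-1/2}+e^{2t}|\vartheta|/t.$$

Letting $L\to\infty$ and then $t\to\infty$ proves (b).

**Masked diffusion.** Consider one of the first $L/2$ steps, with hidden set $H$ and $k\le h_0L$ mismatches. Put $v=(Z^A-Z^B)/2$. The conditional means of the hidden tokens are $m(y^A)$ and $m(y^B)$, where $y^A=(QZ^A)_H+\theta_A\mathbf 1$, and likewise for B. Both fields lie in the ball above, and

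$$y^A-y^B=2(Qv)_H+\vartheta\mathbf 1.$$

Under any token-by-token coupling, the step creates a mismatch with conditional probability at least $\|m(y^A)-m(y^B)\|_1/(2L)$.

If $k=0$, (16) bounds this below by $|\vartheta|/8$. If $k\ge1$, at least $L/4$ of the positions in (14) are hidden, so

$$\|y^A-y^B\|_1\ge\tfrac\beta{20}\sqrt{kL}-o(\sqrt L),\qquad\|y^A-y^B\|_2\le6\beta\sqrt k+o(1).$$

Since $180\beta<1/40$, (16) gives a mismatch probability of at least $\frac\beta{80}\sqrt{k/L}$.

Among the first $L/2$ steps, the expected number that begin with exactly $k$ mismatches is at most the reciprocal of the corresponding bound. Put $h=\min\{h_0,(\beta/1000)^2\}$. The expected number that begin with at most $hL$ mismatches is then at most

$$\frac8{|\vartheta|}+\sum_{1\le k\le hL}\frac{80}\beta\sqrt{\frac Lk}\le o(L)+\frac{160\sqrt h}{\beta}L\le\frac L4.$$

If the final texts have at most $hL$ mismatches, all $L/2$ steps are counted. By Markov's inequality, this has probability at most $1/2$. The expected mismatch fraction is therefore at least $h/2\ge c\beta^2$, which proves (c). ∎
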